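# Finite-population minimax risk for treatment effects with missing outcomes and many categories

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precisely the average treatment effect of the $n$ participants in a trial can be estimated when their binary outcomes are selectively observed. The participants are fixed and fall into $d$ baseline categories. Outcomes arrive independently, with unknown probabilities that depend only on treatment, category and a binary surrogate, and that are at least a supplied floor $q\in(0,1)$. Put $N=nq$ and $\ell=\log(e+N)$. A recent paper estimates the population effect under i.i.d. sampling with squared error of order $\min\{1,N^{-1}+(d/N\ell)^2\}$ at every floor. We prove that the finite-population minimax risk, over all designs and estimators, has order

$$\min\Big\{1,\ \frac1N+(1-q)^2\min\Big(1,\ \frac{d}{N\ell}+\frac{d}{n\sqrt q}\Big)^2\Big\}$$

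for all $n,d,q$. For $q\le1/2$ and $N\ge1$, the population guarantee therefore carries over, uniformly in $d$, exactly when $q\ell^2$ is bounded. Whenever the risk is of larger order than $1/N$, we find its leading constant and that of the optimal honest interval length. In that range, independent fair coins are first-order optimal at each fixed floor. They have four times the optimal risk if $q\log^2d\to0$ and $d=o(N\log d)$, and a two-stage design then attains the optimum.

## 1 Introduction

Trial participants are seldom a random sample from a specified population. Design-based analysis therefore holds them fixed and estimates their own average treatment effect. With complete outcomes, this change leaves the minimax order $1/n$ intact. This paper shows that it can cost an unbounded factor when outcomes are missing at random within many cells.

Our starting point is the manuscript [S]. It studies i.i.d. participants, fair-coin assignment, $d$ baseline categories, a binary surrogate and an arrival floor $q$. Its Theorem 6 bounds the squared error for the population effect, at every floor, by a universal multiple of

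$$r_{n,d,q}=\min\Big\{1,\ \frac1N+\Big(\frac d{N\ell}\Big)^2\Big\}.$$

The factor $\ell$ is its gain over ordinary cell means. Its Theorem 4 gives a matching lower bound under the rare-arrival restriction $q\ell^2\le1/64$. There the restriction serves the proof, since Theorem 5 of [S] gives the same order at each fixed $q<1/2$.

We ask whether the guarantee can be strengthened to hold for every fixed set of participants. Theorem 1 gives the answer for all $n,d,q$, even if the design may be chosen freely and sequentially. A new term $d/(n\sqrt q)$ appears, and the gain $\ell$ is capped at $q^{-1/2}$. The scale $q\ell^2\asymp1$ thus becomes a true phase boundary. At a fixed floor, consistency requires $d=o(n)$, whereas $d=o(n\log n)$ suffices for the population effect.

Theorem 2 sharpens the rate. It identifies an explicit quantity $B$ such that the minimax risk is $(1+o(1))B^2$ whenever $NB^2\to\infty$. One formula covers both sides of the boundary and the transition between them. Under the same condition, Theorem 4 shows that the optimal honest interval at level $1-\alpha$ has maximal expected length $(2+o(1))(1-\alpha)B$.

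The best design also changes. Fair coins are exactly minimax with complete outcomes. Theorem 3 shows that they remain first-order optimal at a fixed floor when $NB^2\to\infty$. It also gives a rare-arrival range in which they lose a factor of four. The better design sends most of each category to one arm.

The mechanism is polynomial extrapolation. A cell of $m$ fixed participants carries information only about polynomials of degree at most $m$ in its arrival probability. Noise imposes a second limit, of about $\sqrt{m\log d}$, on the usable degree. Bias reduction needs degree of order $q^{-1/2}$. The two limits give critical cell sizes $q^{-1/2}$ and $1/(q\log d)$, which produce the two category terms.

Section 2 reviews earlier work, and Section 3 defines the experiment. Sections 4–6 give the results on risk, construction and intervals. Section 7 lists limitations. The appendices contain the proofs.

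## 2 Related work

For i.i.d. observational data with fixed overlap, Zeng et al. [2024] prove a lower bound of order $n^{-1}+d^2/(n\log n)^2$ when $d\lesssim n\log n$. Tan and Syrgkanis [2026] report an attaining estimator, and [S] treats vanishing arrival floors. These results build on Jiao et al. [2015] and Wu and Yang [2016, 2019]. We take the observation scheme, and the use of a Chebyshev correction for cell means, from [S]. Cai and Low [2011] earlier obtained a sharp constant by moment matching in a Gaussian problem.

For fixed participants with complete outcomes, Sudijono et al. [2026] and Hull [2026] optimize jointly over designs and estimators and show that fair coins are minimax. We use their criterion. Sandoval et al. [2026] derive design-based lower bounds by comparison with i.i.d. sampling. We use that device for the term $1/N$. It cannot yield the new term, which can exceed the i.i.d. risk.

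Our arrival model is the response homogeneity group model of survey sampling [Särndal et al., 1992]. Lee and Weidner [2021] condition on the covariates and bound treatment effects in small cells using polynomial weights. Our cell statistic is of that type. They impose no floor and study bounds, whereas we study minimax risk under a floor. Two-stage designs are familiar from work on interference [Hudgens and Halloran, 2008].

The closest technical work concerns binomial mixtures. Tian et al. [2017] and Vinayak et al. [2019] find the resolution scales $1/m$ and $1/\sqrt{m\log d}$, the latter over a restricted range of $m$, for learning a mixing law from $d$ coins tossed $m$ times each. Ye [2026] relates confidence widths to best polynomial approximation when $m$ is fixed. Our Lemma 5(b) uses the beta integral and Parseval's identity, as does Lemma 4.4 of Vinayak et al. It obtains the sharp exponent with no factor growing in $m$, and Lemma 7 supplies the matching converse. This uniformity is needed because our critical cells can be arbitrarily large relative to $d$.

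## 3 Experiment and risk

Throughout, $n,d\ge1$ and $0<q<1$. The constants $c,C$, and those implicit in $\asymp$, are universal. Subscripts show any other dependence.

### 3.1 Participants and procedures

**Assumption 1 (Fixed participants).** Participant $i\le n$ has a nonrandom category $X_i\in\{1,\dots,d\}$. For each arm $a\in\{0,1\}$, the participant has a nonrandom surrogate $S_i(a)\in\{0,1\}$ and outcome $Y_i(a)\in\{0,1\}$.

The cell $j=(a,x,s)$ consists of the participants with $X_i=x$ and $S_i(a)=s$. Each participant belongs to one cell of each arm.

**Assumption 2 (Outcome arrival).** The arrival indicators $R_i(a)$ are independent Bernoulli variables. For members of cell $j=(a,x,s)$, the mean of $R_i(a)$ is an unknown number $\rho_j\in[q,1]$.

A *configuration* $\theta$ specifies all these attributes and probabilities. The target is

$$\tau(\theta)=\frac1n\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.$$

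Assigning participant $i$ to arm $A_i=a$ reveals the record $(S_i(a),R_i(a),R_i(a)Y_i(a))$. A *design* assigns every participant once. It may use all the categories, earlier records and external randomness. A *procedure* is a design together with an estimator $T$ based on the same information.

**Definition 1 (Minimax risks).** Let

$$\mathfrak R=\inf_{\text{procedures}}\ \sup_\theta\ E_\theta(T-\tau(\theta))^2.$$

Let $\mathfrak R^{\rm coin}\ge\mathfrak R$ be the same quantity when the $A_i$ must be independent fair coins.

### 3.2 The comparison quantity

Put

$$L=\log(4d),\qquad \gamma=\log\frac{1+\sqrt q}{1-\sqrt q},\qquad\text{so that}\quad\operatorname{sech}\gamma=\frac{1-q}{1+q}.$$

**Definition 2 (Effective degree).** For real $\Lambda,m>0$, let

$$k_\Lambda(m)=\inf_{y>0}\frac{\Lambda/2+m\log\cosh y}{y}.$$

This equals $m$ when $m\log4\le\Lambda$, and is close to $\sqrt{m\Lambda}$ when $m/\Lambda$ is large (Lemma 1).

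**Definition 3 (Unavoidable bias).** A vector $(m_1,\dots,m_{2d})$ of nonnegative integers is *admissible* if its sum is at most $n$. For a function $f$ on the positive integers, set $f(0)=0$ and

$$\mathsf B[f]=\frac1n\max_{\text{admissible}}\ \sum_{j=1}^{2d}f(m_j).$$

Define $\varphi(m)=m\operatorname{sech}(\gamma k_L(m))$ and $B=\mathsf B[\varphi]$.

## 4 Point estimation across arrival regimes

### 4.1 The rate and its phase boundary

**Theorem 1 (Finite-population rate).** Under Assumptions 1 and 2, for all $n,d,q$,

$$\mathfrak R\asymp\mathfrak R^{\rm coin}\asymp\min\Big\{1,\ \frac1N+(1-q)^2\min\Big(1,\ \frac{d}{N\ell}+\frac{d}{n\sqrt q}\Big)^2\Big\}.$$

The next statement measures the distance from the population guarantee.

**Proposition 1 (Phase boundary).** If $N\ge1$, then

$$\sup_{d\ge1}\frac{\mathfrak R}{r_{n,d,q}}\asymp1+q(1-q)^2\ell^2 .$$

Along sequences with $N\to\infty$ and $q$ bounded away from one,

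$$\mathfrak R\to0\iff d=o\big(N\min\{\ell,q^{-1/2}\}\big),$$

$$\mathfrak R=O(1/N)\iff d=O\big(\sqrt N\min\{\ell,q^{-1/2}\}\big).$$

### 4.2 The leading constant

**Theorem 2 (Sharp risk).** Under Assumptions 1 and 2, for every $\eta>0$ and all $n,d,q$,

$$\big|\sqrt{\mathfrak R}-B\big|\le\eta B+\frac{C_\eta}{\sqrt N},\qquad \sqrt{\mathfrak R^{\rm coin}}\le(2+\eta)B+\frac{C_\eta}{\sqrt N}.$$

In particular, $\mathfrak R\sim B^2$ whenever $NB^2\to\infty$. If $q\ge1/2$, then

$$\Big|\sqrt{\mathfrak R}-\frac{1-q}{1+q}\min\Big\{1,\frac{2d}n\Big\}\Big|\le\frac C{\sqrt n}.$$

For example, take $q=1/2$ and $d=n$. The finite-population risk tends to $1/9$, while the population risk in [S] is $O(1/\log^2n)$.

**Proposition 2 (Constants in four regimes).** Suppose that $NB^2\to\infty$ and $d=o(N\min\{L,q^{-1/2}\})$. Put

$$\lambda_1=\max_{u>0}u\operatorname{sech}u\approx0.663,\qquad\lambda_2=\max_{u>0}u^2\operatorname{sech}u\approx1.064.$$

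Then $\sqrt{\mathfrak R}$ has the following asymptotic equivalents.

| Regime | Equivalent of $\sqrt{\mathfrak R}$ |
|---|---|
| $q$ fixed | $\dfrac{2d}n\max_{m\in\mathbb N}m\operatorname{sech}(m\gamma)$ |
| $q\to0$ and $qL^2\to\infty$ | $\dfrac{\lambda_1d}{n\sqrt q}$ |
| $\sqrt q\,L\to t\in(0,\infty)$ | $\dfrac{2dL}n\max_{\mu>0}\mu\operatorname{sech}(2t\,k_1(\mu))$ |
| $qL^2\to0$ | $\dfrac{\lambda_2d}{2NL}$ |

## 5 A constructive design and estimator

### 5.1 The cell statistic

Write $\tilde Y=Y-1/2$ for a centered outcome. Consider a set $I$ of $m\ge1$ members of one cell, with arrival probability $\rho$. Let $Z(I)$ be the sum of their centered outcomes, and let $H$ be their number of arrivals. Let $\bar Y$ be the mean arrived centered outcome, with $\bar Y=0$ if $H=0$.

Take a polynomial $P(\rho)=\sum_va_v\rho^v$ of degree at most $m$ with $P(0)=1$. The numbers

$$b_h=\sum_va_v\binom hv\Big/\binom mv,\qquad0\le h\le m,$$

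are the unique ones satisfying $Eb_H=P(\rho)$ for all $\rho$. In particular $b_0=1$. Define

$$F(I;P)=m(1-b_H)\bar Y .$$

The choice $P=(1-\rho)^m$ gives the ratio statistic $F_0(I)=m\bar Y$. Both statistics are zero on the empty set.

With $T_k$ the Chebyshev polynomial of the first kind, put

$$Q_k(\rho)=\operatorname{sech}(k\gamma)\,T_k\Big(\frac{1+q-2\rho}{1-q}\Big).$$

Then $Q_k(0)=1$. Also $|Q_k|\le1$ on $[0,1]$ and $|Q_k|\le\operatorname{sech}(k\gamma)$ on $[q,1]$.

### 5.2 The procedure

**Algorithm 1 (Two-stage design and corrected estimator).** The inputs are $\varepsilon\in(0,1/2]$ and, for each $m\ge1$, a polynomial $P_m$ of degree at most $m$ with $P_m(0)=1$.

1. Independently label each participant $0$, $1$ or $\star$, with probabilities $\varepsilon,\varepsilon,1-2\varepsilon$. Toss an independent fair coin $W_x$ for each category.
2. Assign participants labelled $0$ or $1$ to that arm. Assign the others to arm $W_{X_i}$.
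3. In cell $j=(a,x,s)$, let $I_j$ be the members labelled $a$, and let $J_j$ be those labelled $a$ or $\star$. Put
$$G_j=\frac{F_0(I_j)}\varepsilon,\qquad F_j=\frac{F(J_j;P_{|J_j|})}{1-\varepsilon}.$$
The first is always observed. The second is observed when $W_x=a$.
4. Report
$$\hat\tau=\frac1n\sum_{j=(a,x,s)}(2a-1)\hat Z_j,\qquad \hat Z_j=G_j+2\cdot\mathbf 1\{W_x=a\}(F_j-G_j).$$

Each participant is treated with probability one half, and $\varepsilon=1/2$ gives independent fair coins.

For $q\ge1/2$ we use $P_m=Q_m$. For $q<1/2$ and a small $\eta>0$, we use

$$P_m=\begin{cases}Q_k\ \text{ with }k=\lfloor k_{(1-\eta^2)L}(m)\rfloor,&m\le L/q,\\ (1-\rho)^m,&m>L/q.\end{cases}\tag{1}$$

In the latter case, simpler fair-coin estimators cover bounded $d$ and $d>NL^2$; see Appendix B.

### 5.3 The cost of fair coins

**Theorem 3 (Fair-coin efficiency).** Under Assumptions 1 and 2, consider a sequence with $NB^2\to\infty$.

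(a) If $q$ is fixed, then $\mathfrak R^{\rm coin}/\mathfrak R\to1$.

(b) If $qL^2\to0$ and $d=o(NL)$, then $\mathfrak R^{\rm coin}/\mathfrak R\to4$.

At a fixed floor the critical cells have bounded size, so fair coins often assign a whole cell to one arm. In case (b) the critical cells are large, and fair coins split all of them nearly in half.

## 6 Honest intervals

Fix $\alpha\in(0,1)$. An interval procedure is *honest* if it covers $\tau(\theta)$ with probability at least $1-\alpha$ for every configuration. As in [S], its endpoints may be randomized. Let $\mathfrak L_\alpha$ be the infimum of the maximal expected length over all designs and honest intervals.

**Theorem 4 (Sharp interval length).** Under Assumptions 1 and 2, for every $\eta>0$ and all $n,d,q$,

$$\big|\mathfrak L_\alpha-2(1-\alpha)B\big|\le\eta B+\frac{C_{\alpha,\eta}}{\sqrt N}.$$

## 7 Discussion, limitations and open questions

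These results do not contradict [S]. They show that when $q\le1/2$ and $q\ell^2\to\infty$, its full logarithmic gain depends on the random sampling of participants. No choice of design recovers that gain for arbitrary fixed participants. When $q$ is bounded away from zero, ordinary cell means, clipped to $[-1,1]$, already have the optimal finite-population order; see (3) below.

We do not determine the leading constant when the risk is of order $1/N$. Outside the two cases of Theorem 3, we show only that the limit points of $\mathfrak R^{\rm coin}/\mathfrak R$ lie in $[1,4]$ when $NB^2\to\infty$. The floor $q$ is supplied, and arrivals are independent. Finally, the risk is a worst case over category sizes, and particular sizes may allow greater precision.

# Appendices

## A Preliminaries

**Lemma 1 (Effective degree).** Let $\Lambda,m>0$.

(a) The function $k_\Lambda(m)$ is nondecreasing in each argument, and $k_{t\Lambda}(tm)=tk_\Lambda(m)$. Hence, for $t\ge1$, both $k_{t\Lambda}(m)$ and $k_\Lambda(tm)$ are at most $tk_\Lambda(m)$.

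(b) The ratio $k_\Lambda(m)/\sqrt m$ is nondecreasing in $m$.

(c) $\min\{m,\sqrt{m\Lambda/\log4}\}\le k_\Lambda(m)\le\min\{m,\sqrt{m\Lambda}\}$.

(d) If $m\ge\Lambda/2$, then $k_\Lambda(m)\ge\sqrt{m\Lambda-\Lambda^2/4}$.

*Proof.*

1. Part (a) is immediate. For (b), substitute $y=t/\sqrt m$ and note that
$$y^{-2}\log\cosh y=\int_0^1(1-v)\operatorname{sech}^2(vy)\,dv$$
is decreasing.
2. The upper bounds in (c) follow from $y\to\infty$ and from $\log\cosh y\le y^2/2$. Since $\log\cosh y\ge y-\log2$, we have $k_\Lambda(m)=m$ for $m\le\Lambda/\log4$. Part (b) gives the lower bound for larger $m$.
3. Differentiation shows that $\log\cosh y\ge\sqrt{1+y^2}-1$. Cauchy–Schwarz gives
$$m\sqrt{1+y^2}\ge(m-\Lambda/2)+y\sqrt{m\Lambda-\Lambda^2/4}.$$
Together these prove (d). ∎

Write $u(m)=\gamma k_L(m)$. Since $L\ge\log4$, we have $u(1)=\gamma$.

**Lemma 2 (Critical cell size).** For all $n,d,q$,

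$$B\asymp(1-q)\min\Big\{1,\ \frac d{NL}+\frac d{n\sqrt q}\Big\},\qquad\text{and hence}\quad NB^2\le Cd.\tag{2}$$

(a) If $q\ge1/2$, then $\varphi$ is maximized at $m=1$, and $B=\operatorname{sech}(\gamma)\min\{1,2d/n\}$.

(b) If $q<1/2$, let $m_0$ be the least positive integer with $u(m_0)\ge1$. Then
$$m_0\asymp q^{-1/2}+(qL)^{-1},\qquad m_0\le1/q,\qquad\varphi(m_0)\ge m_0/4.$$
For $t\ge1$,
$$u(m)\le2t\quad(m\le tm_0),\qquad m\operatorname{sech}(u(m)/2)\le C\varphi(m_0)/t\quad(m>tm_0).$$
An admissible vector has at most $nB/\varphi(m_0)$ entries above $m_0$. Every maximizer $m_*$ of $\varphi$ lies in $[m_0/4,Cm_0]$.

*Proof.*

1. Let $q\ge1/2$, so that $\gamma^2>3.1$. For integers $m\ge2$, the power series gives
$$\cosh(\gamma\sqrt m)-m\cosh\gamma\ge(m-1)\big(-1+\gamma^4/12+\gamma^6/120\big)\ge0.$$
Lemma 1(b) gives $u(m)\ge\gamma\sqrt m$, so $\varphi(m)\le\operatorname{sech}\gamma=\varphi(1)$. An admissible vector has at most $\min\{n,2d\}$ nonzero entries. This proves (a), and (2) in this case.
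2. Let $q<1/2$. Then $2\sqrt q\le\gamma\le2.5\sqrt q<2$. Lemma 1(c) gives
$$\max\Big\{\frac1\gamma,\frac1{\gamma^2L}\Big\}\le m_0\le1+\max\Big\{\frac1\gamma,\frac{\log4}{\gamma^2L}\Big\}\le\frac1q .$$
Also $u(m_0)\le2$. This is clear if $m_0=1$, and otherwise $u(m_0)\le2u(m_0-1)$. Hence $\varphi(m)\ge m/4$ for $m\le m_0$.
3. For $m=sm_0$ with $s\ge1$, Lemma 1 gives $\sqrt s\le u(m)\le2s$. Thus
$$m\operatorname{sech}(u(m)/2)\le m_0s\operatorname{sech}(\sqrt s/2)\le Cm_0/s.$$
This proves the two bounds involving $t$. Together with $\varphi(m)\le m$, it also locates $m_*$.
4. Replacing each entry above $m_0$ by $m_0$ preserves admissibility, which gives the counting bound.
5. We have $\varphi(m)\le\min\{m,Cm_0\}$. Some admissible vector has entries at most $m_0$ and sum $\min\{n,2dm_0\}$. Therefore $nB\asymp\min\{n,dm_0\}$, which is (2). ∎

**Lemma 3 (From priors to risk and length).** Fix a procedure and priors $\Pi_t$, $|t|\le1$, on configurations. Suppose that under $\Pi_t$ the target has mean $\tau_0+tD$, with $D\ge0$, and variance at most $\sigma^2$. Suppose also that the laws $\mathbb P_t$ of the output satisfy $\mathrm{TV}(\mathbb P_t,\mathbb P_0)\le\beta\le1/2$.

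(a) If the output is an estimate with maximal risk $R$, then $\sqrt R\ge D\sqrt{1-2\beta}-\sigma$.

(b) If the output is an honest interval, then for every $w>0$ its maximal expected length is at least $2D(1-\alpha-\beta-\sigma^2/w^2)-2w$.

*Proof.*

1. Minkowski's inequality gives $E_{\pm1}(T-\tau_0\mp D)^2\le(\sqrt R+\sigma)^2$. The two integrands sum to at least $2D^2$. The common part of $\mathbb P_1$ and $\mathbb P_{-1}$ has mass at least $1-2\beta$. This proves (a).
2. Enlarge the interval by $w$ at each end. By honesty and Chebyshev's inequality, it contains $\tau_0+tD$ with $\mathbb P_t$-probability at least $1-\alpha-\sigma^2/w^2$. Under $\mathbb P_0$ this probability falls by at most $\beta$. Integrating over $t$ proves (b). ∎

## B Risk bounds for the constructive procedure

For a set size $m$ and a polynomial $P_m$ as in Section 5.1, define

$$\psi(m)=m\max_{[q,1]}|P_m|,\qquad v(m)=m^2\sup_{\rho\in[q,1]}E\big[b_H^2\mathbf 1\{H>0\}\big].$$

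**Lemma 4 (One cell).** If $|I|=m$, then $EF(I;P_m)=Z(I)\{1-P_m(\rho)\}$. Moreover,

$$E(F_0(I)-Z(I))^2\le\frac m{2q},\qquad E(F(I;P_m)-Z(I))^2\le\frac mq+\frac{v(m)}2.$$

*Proof.* Given $H=h\ge1$, the arrivals form a uniform $h$-subset of $I$. So $\bar Y$ has conditional mean $Z(I)/m$ and conditional variance at most $1/(4h)$. Since $b_0=1$, the mean formula follows.

When $H=0$, the squared error of $\bar Y$ is at most $1/4$. Therefore
$$E(\bar Y-Z(I)/m)^2\le E\frac1{2(H+1)}\le\frac1{2mq}.$$
Finally, $F-F_0=-mb_H\bar Y$ has second moment at most $v(m)/4$. ∎

**Lemma 5 (Second moment of the correction).** Let $P_m=Q_k$.

(a) If $q\ge1/2$ and $k=m$, then $Eb_H^2\le(5/9)^{m/2}$ for $\rho\in[q,1]$.

(b) If $k\le k_\Lambda(m)$, then $Eb_H^2\le3+8\Lambda e^\Lambda$ for $\rho\in[0,1]$.

*Proof.* Let $R_1,\dots,R_m$ be the arrival indicators.

1. The roots $r_i$ of $Q_m$ lie in $(q,1)$ and are symmetric about $(1+q)/2$. The product $\prod_i(1-R_i/r_i)$ is unbiased for $Q_m(\rho)$, so its conditional mean given $H$ is $b_H$. If $q\ge1/2$, every factor has modulus at most one. At least $m/2$ factors have $r_i\ge3/4$, and each of these has second moment at most $1-\rho+\rho/9\le5/9$. This proves (a).
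2. For (b), continuity lets us assume $0<\rho<1$. Put $s=\sqrt{\rho(1-\rho)}$ and $\chi_i=(R_i-\rho)/s$. For complex $t$,
$$E\Big[b_H\prod_i(1+t\chi_i)\Big]=Q_k(\rho+ts)=:\sum_jc_jt^j .$$
Products of distinct $\chi_i$ form an orthonormal basis, and $b_H$ is symmetric in the $R_i$. Hence $Eb_H^2=\sum_jc_j^2/\binom mj$.
3. Let $|t|=\sinh y$ and $z=\rho+ts$. Then
$$|z|+|1-z|=E|1+t\chi_1|\le\sqrt{1+|t|^2}=\cosh y.$$
Bernstein's growth inequality states that a polynomial of degree at most $k$, bounded by one on $[0,1]$, is bounded by $e^{ky}$ in this ellipse [DeVore and Lorentz, 1993, Chapter 4]. Parseval's identity therefore gives $\sum_jc_j^2\sinh^{2j}y\le e^{2ky}$.
4. Use $\binom mj^{-1}=(m+1)\int_0^\infty r^j(1+r)^{-m-2}dr$. Substituting $r=\sinh^2y$ and integrating by parts yields
$$Eb_H^2\le1+2k\int_0^\infty e^{2ky}(\cosh y)^{-2m-2}\,dy .$$
By hypothesis the integrand is at most $e^\Lambda\operatorname{sech}^2y$, and $k\le\sqrt{m\Lambda}$. If $m\le16\Lambda$, the right side is at most $1+8\Lambda e^\Lambda$.
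5. Otherwise put $y_1=4\sqrt{\Lambda/m}<1$. The range $[0,y_1]$ contributes at most $2ky_1e^\Lambda\le8\Lambda e^\Lambda$. For $y\ge y_1$, convexity gives
$$\log\cosh y\ge(y/y_1)\log\cosh y_1\ge0.43\,yy_1.$$
Thus $2m\log\cosh y\ge3ky$, and this range contributes at most $2$. ∎

**Lemma 6 (Aggregation).** At every configuration, Algorithm 1 satisfies

$$|E\hat\tau-\tau|\le\frac{\mathsf B[\psi]}{1-\varepsilon},\qquad\operatorname{Var}\hat\tau\le\frac C{\varepsilon N}+\frac{C\,\mathsf B[v]}n .$$

*Proof.* Let cell $j$ have size $M_j$ and centered total $Z_j$. Then $\sum_jM_j=2n$ and $n\tau=\sum_j(2a-1)Z_j$. Using the indicators $R_i(a)$, we regard $F_j$ as defined whether or not it is observed.

1. The coin $W_x$ is independent of $(F_j,G_j)$, so $E\hat Z_j=EF_j$. Also $EZ(J_j)=(1-\varepsilon)Z_j$. Apply Lemma 4 given the labels to obtain
$$|EF_j-Z_j|\le\frac{E\psi(|J_j|)}{2(1-\varepsilon)}.$$
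In each arm the sizes $|J_j|$ form an admissible vector. Summing gives the bias bound.
2. The variables $Z(I_j)/\varepsilon$ and $Z(J_j)/(1-\varepsilon)$ are unbiased for $Z_j$, with variances at most $M_j/(4\varepsilon)$. Moreover,
$$(\hat Z_j-Z_j)^2\le8(F_j-Z_j)^2+2(G_j-Z_j)^2.$$
Lemma 4 now gives $E(\hat Z_j-Z_j)^2\le CM_j/(\varepsilon q)+CEv(|J_j|)$. Categories are independent and have four cells each. Summing gives the variance bound. ∎

For ordinary cell means, take $\varepsilon=1/2$ and $P_m=(1-\rho)^m$. Then $v=0$ and $\psi(m)\le(1-q)\min\{m,1/q\}$. Hence

$$|E\hat\tau-\tau|\le2(1-q)\min\{1,2d/N\},\qquad\operatorname{Var}\hat\tau\le C/N.\tag{3}$$

**Proposition 3 (Attainment).** Let $0<\eta<1/4$ and $\varepsilon\in\{\eta,1/2\}$. There is a procedure, using fair coins if $\varepsilon=1/2$, such that at every configuration

$$|E\hat\tau-\tau|\le\frac{(1+C\eta)B}{1-\varepsilon}+\frac{C_\eta}{\sqrt N},\qquad\operatorname{Var}\hat\tau\le\eta B^2+\frac{C_\eta}N.$$

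If $q\ge1/2$, then for every $\varepsilon\in(0,1/2]$ the bounds $B/(1-\varepsilon)$ and $C/(\varepsilon n)$ are attainable.

*Proof.*

1. For $q\ge1/2$, use $P_m=Q_m$. Then $\psi(m)=m\operatorname{sech}(m\gamma)\le\varphi(m)$, and Lemma 5(a) gives $v(m)\le Cm$. Apply Lemma 6.
2. Let $q<1/2$. If $d$ is bounded in terms of $\eta$, then (3) suffices. We may therefore assume that $d$ exceeds any threshold depending only on $\eta$.
3. Suppose $d>NL^2$. With fair coins, use
$$\hat\tau=\frac4{n(1+q)}\sum_i(2A_i-1)R_i(A_i)\tilde Y_i(A_i).$$
Its variance is at most $4/n$. Its absolute bias is at most $\operatorname{sech}\gamma$, because $|2\rho/(1+q)-1|\le\operatorname{sech}\gamma$ on $[q,1]$.

   Put $m=\lceil n/(2d)\rceil$. Some admissible vector has sum $n$ and entries at most $m$, so $B\ge\operatorname{sech}u(m)$. If $m=1$, this is $\operatorname{sech}\gamma$. Otherwise $m\le n/d$, and $u(m)^2\le\gamma^2mL\le6.25/L$. In both cases $\operatorname{sech}\gamma\le(1+\eta)B$.
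4. Suppose $d\le NL^2$. Use the tuning (1), and put $\Lambda=(1-\eta^2)L$. If $m\log4\le\Lambda$, then $k_\Lambda(m)=m=k_L(m)$. Otherwise $k_\Lambda(m)\ge\Lambda/\log4\ge\eta^{-2}$. By Lemma 1(a), in either case
$$\lfloor k_\Lambda(m)\rfloor\ge(1-2\eta^2)k_L(m).$$
5. We have $m_0/\eta\le L/q$ for large $d$. Lemma 2(b) gives the following bounds.
   - If $m\le m_0/\eta$, then $\psi(m)\le e^{2\eta^2u(m)}\varphi(m)\le e^{4\eta}\varphi(m)$.
   - If $m_0/\eta<m\le L/q$, then $\psi(m)\le m\operatorname{sech}(u(m)/2)\le C\eta\varphi(m_0)$.
   - If $m>L/q$, then $\psi(m)\le(L/q)e^{-L}\le CL^2e^{-L}m_0\le\eta\varphi(m_0)$.

   The counting bound in that lemma yields $\mathsf B[\psi]\le(1+C\eta)B$.
6. We have $v(m)=0$ for $m>L/q$. Lemma 5(b) gives
$$n\mathsf B[v]\le2d(L/q)^2(3+8Le^\Lambda)\le CL^3d^{2-\eta^2}/q^2.$$
By (2) and $d\le NL^2$, we have $nB\ge cd/(qL^2)$. Hence $\mathsf B[v]/n\le CL^7d^{-\eta^2}B^2$. For large $d$, Lemma 6 completes the proof. ∎

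## C Lower bounds with both arms revealed

The output of every procedure is a function of external randomness, the categories, and the records of all participants under both arms. It therefore suffices to bound total variation for this larger observation.

Fix an integer $K\ge1$ and the nodes
$$\rho^{(l)}=\frac{1+q}2-\frac{1-q}2\cos\frac{l\pi}K,\qquad0\le l\le K.$$
Let $\pi_l$ be $\operatorname{sech}(K\gamma)$ times the value at zero of the $l$th Lagrange basis polynomial. Its sign is $(-1)^l$. Interpolating the constant $1$ and the polynomial $Q_K$ gives

$$\sum_l\pi_l=\operatorname{sech}(K\gamma),\qquad\sum_l|\pi_l|=1.$$

Write $p_{m,h}(z)=\binom mhz^h(1-z)^{m-h}$ and $\Delta_{m,h}=\sum_l\pi_lp_{m,h}(\rho^{(l)})$.

**Lemma 7 (Domination by a binomial mixture).** If $1\le h\le m\le K$, then $\Delta_{m,h}=0$. For each $y\ge2\gamma$, there is a probability law $\nu$ on $[q,1]$ such that, for all $1\le h\le m$,

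$$|\Delta_{m,h}|\le\frac{\cosh^my}{\sinh(Ky)}\int p_{m,h}\,d\nu .$$

*Proof.*

1. For $m\le K$, interpolation is exact and $p_{m,h}(0)=0$. This proves the first claim.
2. Put $z=\frac{1-q}2(\cosh\gamma-\cos w)$. Then $\omega(z)=\sin w\sin Kw$ is a polynomial of degree $K+1$ whose zeros are the nodes. Also $|\omega(0)|=\sinh\gamma\sinh K\gamma$.

   As $w=\xi+\mathrm iy$ runs over $|\xi|\le\pi$, the point $z$ traces an ellipse enclosing zero and the nodes. The residue theorem gives Hermite's formula
$$-\cosh(K\gamma)\,\Delta_{m,h}=\frac1{2\pi\mathrm i}\oint\frac{\omega(0)\,p_{m,h}(z)}{z\,\omega(z)}\,dz .$$
We have $dz/z=\sin w\,dw/(\cosh\gamma-\cos w)$ and $|\sin Kw|\ge\sinh Ky$. Therefore
$$|\Delta_{m,h}|\le\frac1{\sinh Ky}\int_{-\pi}^\pi|p_{m,h}(z)|\,g(\xi)\,d\xi,\qquad g(\xi)=\frac{\sinh\gamma}{2\pi|\cosh\gamma-\cos w|}.$$
3. We use the identities
$$|\cosh\gamma-\cos w|^2=(\cosh(y+\gamma)-\cos\xi)(\cosh(y-\gamma)-\cos\xi),$$
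$$\int_{-\pi}^\pi\frac{d\xi}{\cosh t-\cos\xi}=\frac{2\pi}{\sinh t}\qquad(t>0).$$
Cauchy–Schwarz gives $\int g\le\sinh\gamma/\sqrt{\sinh(y+\gamma)\sinh(y-\gamma)}\le1$.
4. On the ellipse, $|z-q|+|1-z|=(1-q)\cosh y$. Hence $\rho(\xi)=1-|1-z|/\cosh y$ lies in $[q,1]$, and
$$|z|\le q+|z-q|\le\cosh y-|1-z|=\rho(\xi)\cosh y.$$
It follows that $|p_{m,h}(z)|\le\cosh^m(y)\,p_{m,h}(\rho(\xi))$. Take $\nu$ to be the law of $\rho(\xi)$ when $\xi$ has density proportional to $g$. ∎

**Lemma 8 (Priors for one cell).** Fix $K\ge1$, $y\ge2\gamma$ and $0<\eta<1$. For $|t|\le1$, there are laws for $(\rho,\zeta)\in[q,1]\times\{\pm1\}$ with
$$E_t\zeta=(1-\eta)\,t\operatorname{sech}(K\gamma)$$
and the following property. Observe $m$ participants with arrival probability $\rho$ and common centered outcome $\zeta/2$. The chi-square divergence of their record law at $t$ from that at $0$ is at most
$$\frac{\cosh^{2m}y}{\eta\sinh^2(Ky)}.$$
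If $m\le K$, the divergence is zero, and this remains true with $\eta=0$.

*Proof.* With probability $\eta$, draw $\rho$ from $\nu$ and let $\zeta$ be an independent fair sign. Otherwise choose $l$ with probability $|\pi_l|$, set $\rho=\rho^{(l)}$, and give $\zeta$ conditional mean $t\operatorname{sign}\pi_l$. The mean formula follows.

The records reveal $H$, a uniform subset of that size, and also $\zeta$ if $H\ge1$. The probability of $H=0$ does not depend on $t$. For $h\ge1$,
$$\mathbb P_t(h,\zeta)-\mathbb P_0(h,\zeta)=\tfrac12(1-\eta)t\zeta\Delta_{m,h},\qquad\mathbb P_0(h,\zeta)\ge\tfrac\eta2\int p_{m,h}\,d\nu.$$
Apply Lemma 7 and sum over $(h,\zeta)$. ∎

**Proposition 4 (Least favourable families).** Let $0<\eta<1/4$. There are priors that satisfy the hypotheses of Lemma 3 for every procedure, with
$$\beta=\eta,\qquad\sigma\le C_\eta/\sqrt N,\qquad D\ge(1-C\eta)B-C_\eta/\sqrt N.$$
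If $q\ge1/2$, one may take $\beta=0$, $\sigma=n^{-1/2}$ and $D\ge B-2/n$.

*Proof.*

1. Take at most $2d-2$ groups of participants, with sizes $M_j$ summing to at most $n$. Place at most two groups in each of the first $d-1$ categories, distinguished by the surrogate $S_i(0)=S_i(1)$. Put the remaining participants in category $d$, with zero surrogates, zero outcomes and arrival probability one.

   For each group $j$ and arm $a$, draw $(\rho_{aj},\zeta_{aj})$ independently from Lemma 8, with a degree $K_j$. Give every member the centered outcome $(2a-1)\zeta_{aj}/2$ in arm $a$. Then $\tau=\sum_jM_j(\zeta_{0j}+\zeta_{1j})/(2n)$, so we may take
$$\tau_0=0,\qquad D=\frac{1-\eta}n\sum_jM_j\operatorname{sech}(K_j\gamma),\qquad\sigma^2=\frac{\max_jM_j}n.\tag{4}$$
2. For $q\ge1/2$, take $\min\{n,2d-2\}$ singleton groups, with $K_j=1$ and with $\eta=0$ in Lemma 8. Lemma 2(a) gives the claim.
3. Let $q<1/2$. If $d$ is bounded in terms of $\eta$, then (2) shows that a single configuration, with $D=0$, suffices. So assume $d$ is large.

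   Start from an admissible vector attaining $B$. Set its entries above $m_0/\eta$ to zero, and then delete two entries with the smallest values of $\varphi$. By Lemma 2(b), the remaining positive entries $M_j$ satisfy $\sum_j\varphi(M_j)\ge(1-C\eta)nB$. Since $m_0\le1/q$, we also have $\sigma^2\le1/(\eta N)$.
4. Put $\Lambda=(1+\eta^2)L$. For a size $1\le m\le m_0/\eta$, choose
$$K=\min\{m,\lfloor k_\Lambda(m)\rfloor+1\}.$$
If $m\log4\le L$, then $K\le m=k_L(m)$. Otherwise $k_L(m)\ge L/\log4\ge\eta^{-2}$. In both cases $K\le(1+2\eta^2)k_L(m)$. Since $u(m)\le2/\eta$,
$$\operatorname{sech}(K\gamma)\ge e^{-4\eta}\operatorname{sech}u(m),\qquad K\gamma\le4/\eta.$$
Thus (4) gives $D\ge(1-C\eta)B$.
5. If $K=m$, the cell's divergence is zero for any choice of $y\ge2\gamma$. Otherwise $K>k_\Lambda(m)$, so we can choose $y>0$ with
$$Ky>\Lambda/2+m\log\cosh y.$$
Then $y\ge L/(2K)\ge\eta L\gamma/8\ge2\gamma$ for large $d$. Also $\sinh Ky\ge\frac38e^{Ky}$. Lemma 8 bounds the cell's divergence by $8e^{-\Lambda}/\eta$.
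6. There are fewer than $4d$ independent cells with a random prior. The total chi-square divergence is therefore at most
$$\exp\{8(4d)^{-\eta^2}/\eta\}-1.$$
This is at most $\eta^2$ for large $d$, so total variation is at most $\eta$. ∎

**Lemma 9 (The sampling term).** For all $n,d,q$, we have $\mathfrak R\ge\min\{1,1/N\}/512$.

*Proof.* Give everyone the same category and surrogates, and arrival probability $q$.

1. Let all $2n$ outcomes be independent fair coins. Given the data and the outcomes under the assigned arms, the other $n$ outcomes remain independent fair coins. Hence $\sqrt{\mathfrak R}\ge1/(2\sqrt n)$.
2. Put $D=\min\{1,N^{-1/2}\}/8$. Let $Y_i(0)=0$, and draw the $Y_i(1)$ independently from $\mathrm{Bernoulli}(1/2+tD)$. With both arms revealed, the chi-square divergence from $t=0$ is at most
$$(1+4qD^2)^n-1\le e^{1/16}-1.$$
Lemma 3 applies with $\beta=1/4$ and gives $\sqrt{\mathfrak R}\ge D/\sqrt2-1/(2\sqrt n)$. Add the two inequalities. ∎

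## D Proofs of the main results

**Proof of Theorem 2.**

1. Root mean squared error is at most absolute bias plus standard deviation. Proposition 3 with $\varepsilon=\eta$ gives
$$\sqrt{\mathfrak R}\le(1+C\sqrt\eta)B+C_\eta/\sqrt N.$$
With $\varepsilon=1/2$, it gives the same bound for $\sqrt{\mathfrak R^{\rm coin}}$ with leading factor $2$.
2. Proposition 4 and Lemma 3(a) give $\sqrt{\mathfrak R}\ge(1-C\eta)B-C_\eta/\sqrt N$. Renaming $\eta$ proves the first display.
3. For $q\ge1/2$, the same lower bound argument gives $\sqrt{\mathfrak R}\ge B-3/\sqrt n$. Proposition 3 gives $\mathfrak R\le(1+6\varepsilon)B^2+C/(\varepsilon n)$. The choice $\varepsilon=\min\{1/2,1/(B\sqrt n)\}$ yields $\mathfrak R\le(B+C/\sqrt n)^2$. Lemma 2(a) evaluates $B$. ∎

**Proof of Theorem 1.**

1. The zero estimator has risk at most one. With Lemma 9, this settles $N\le1$.
2. For $N>1$, Theorem 2 and Lemma 9 show that both risks have order $N^{-1}+B^2$. Insert (2). It remains to replace $L$ by $\ell$.
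3. If $d\le\sqrt N$, both $d/(NL)$ and $d/(N\ell)$ are at most $N^{-1/2}$. If $\sqrt N<d\le N^2$, then $L\asymp\ell$. If $d>N^2$, both ratios are bounded below. The replacement preserves the order in each case. ∎

**Proof of Proposition 1.** We have
$$\frac d{N\ell}+\frac d{n\sqrt q}=\frac d{N\ell}(1+\sqrt q\,\ell).$$
Theorem 1 therefore gives the upper bound on the ratio and both equivalences. At $d=1$, the ratio is at least $c$. At $d=\lceil N\rceil$, we have $r_{n,d,q}\asymp\ell^{-2}$ and $\mathfrak R\ge cq(1-q)^2$. These two choices give the lower bound. ∎

**Proof of Proposition 2.**

1. By (2), $L\to\infty$. Let $m_*$ maximize $\varphi$. Lemma 2 gives $m_*\asymp q^{-1/2}+(qL)^{-1}$, so $dm_*=o(n)$. Hence $nB=2d\varphi(m_*)$ eventually, and Theorem 2 gives $\sqrt{\mathfrak R}\sim2d\varphi(m_*)/n$.
2. In the first two regimes $m_*=o(L)$, so $k_L(m_*)=m_*$ eventually. Also $\varphi(m)\ge m\operatorname{sech}(m\gamma)$ for every $m$. Thus $\varphi(m_*)=\max_mm\operatorname{sech}(m\gamma)$. If $q\to0$, then $\gamma\sim2\sqrt q$, and this maximum is asymptotic to $\lambda_1/\gamma$.
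3. In the third regime $\gamma L\to2t$ and $m_*\asymp L$. Homogeneity gives $\varphi(\mu L)=L\mu\operatorname{sech}(\gamma Lk_1(\mu))$. The function $k_1$ is continuous by Lemma 1(a), so rounding $\mu L$ is negligible.
4. In the fourth regime $m_*/L\to\infty$ and $u(m_*)$ is bounded. Lemma 1(c,d) gives
$$\varphi(m_*)\sim m_*\operatorname{sech}(\gamma\sqrt{m_*L})\le\frac{\lambda_2}{\gamma^2L}.$$
Conversely, $\varphi(m)\ge m\operatorname{sech}(\gamma\sqrt{mL})$ for every $m$. Rounding the real maximizer of the right side is negligible because $\gamma^2L\to0$. ∎

**Proof of Theorem 3(a).** We extrapolate from the half of each cell that fair coins reveal, in the spirit of Good and Toulmin [1956].

1. Consider a cell of size $m$ and centered total $Z$. By Lemma 4, the statistic $G_j$ with $\varepsilon=1/2$ has mean $Z\{1-P_m^\circ(\rho)\}$, where
$$P_m^\circ(\rho)=(1-\rho)(1-\rho/2)^{m-1}.$$
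2. Let $\mathcal G$ be the open set of affine functions $g$ with $g(0),g(1)\in(0,1)$. Among the cell's members assigned to its arm, let $H$ count the arrivals and $H'$ the nonarrivals. Define
$$U_g=2(2g(1)-1)^{H-1}(2g(0)-1)^{H'}\sum_{\text{arrivals}}\tilde Y_i,$$
with $U_g=0$ if $H=0$. This statistic is bounded by a constant depending only on $g$. Expanding the sum and using independence gives $EU_g=Z\rho\,g(\rho)^{m-1}$.
3. Let $\|\cdot\|$ be the supremum norm on $[q,1]$. Let $\mathcal X$ be the space of polynomial sequences $(f_m)_{m\ge1}$ with $\deg f_m\le m-1$ and $m\|f_m\|\to0$, normed by $\sup_mm\|f_m\|$. We claim that the sequences $(g^{m-1})_m$, $g\in\mathcal G$, span a dense subspace.

   A continuous linear functional on $\mathcal X$ has the form $\sum_m\Phi_m(f_m)$, with $\|\Phi_m\|=O(m)$. Suppose it vanishes on these sequences, and fix $g\in\mathcal G$. The series $\sum_mt^{m-1}\Phi_m(g^{m-1})$ has radius of convergence greater than one, because $\|g\|<1$. It vanishes for real $t$ near one, because then $tg\in\mathcal G$. Hence all its coefficients vanish. The powers $g^{m-1}$, $g\in\mathcal G$, span the polynomials of degree at most $m-1$, so every $\Phi_m$ is zero. The Hahn–Banach theorem proves the claim.
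4. The sequence $f_m=(P_m^\circ-Q_m)/\rho$ belongs to $\mathcal X$. For each $\eta>0$, some finite linear combination $U$ of the $U_g$, depending only on $q$ and $\eta$, therefore satisfies
$$\big|E(G_j+U)-Z\{1-Q_m(\rho)\}\big|\le\eta\varphi(1)/2$$
in every nonempty cell.
5. Use $G_j+U$ in place of $\hat Z_j$. Each arm has at most $nB/\varphi(1)$ nonempty cells, and $|ZQ_m(\rho)|\le\varphi(m)/2$. So the absolute bias is at most $(1+\eta)B$. Since $U$ is bounded and vanishes on empty cells, the calculation in Lemma 6 bounds the variance by $C_{q,\eta}/n$. Together with $\mathfrak R^{\rm coin}\ge\mathfrak R\sim B^2$, this proves (a). ∎

**Proof of Theorem 3(b).** Theorem 2 gives $\mathfrak R\sim B^2$ and an upper limit of at most four. For the converse, fix a small $\eta$.

1. Here $d\to\infty$ and $m_*\asymp1/(qL)$, so $m_*/L\to\infty$ and $dm_*=o(n)$. Also $m_*\le m_0/\eta$. In the construction of Proposition 4, take $2d-2$ groups of size $M=\lfloor2(1-\eta)m_*\rfloor$. Choose $K$ and $y$ as in its steps 4 and 5 for the size $m_*$. Since $nB\le2d\varphi(m_*)$, formula (4) eventually gives
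$$D\ge(2-C\eta)B,\qquad\sigma^2\le C/N.$$
2. By Hoeffding's inequality, the probability that some group sends more than $m_*$ members to one arm is at most $4de^{-\eta^2m_*}\to0$.
3. Given any other assignment, each cell reveals at most $m_*$ records. The bound of Lemma 8 is nondecreasing in that number, so step 6 of Proposition 4 applies conditionally. The assignment law does not depend on $t$. Hence total variation is at most $\eta+o(1)$. Apply Lemma 3(a), and then let $\eta\to0$. ∎

**Proof of Theorem 4.**

1. Apply Lemma 3(b) to Proposition 4, with $\sigma=C_\eta/\sqrt N$ and $w=\sigma/\sqrt\eta$. This gives
$$\mathfrak L_\alpha\ge\{2(1-\alpha)-C\eta\}B-C_\eta/\sqrt N.$$
2. Let $\eta<\min\{1/4,\alpha^2\}$, and use Proposition 3 with $\varepsilon=\eta$. Center an interval at $\hat\tau$. Take its radius to be the bias bound plus $\eta^{-1/4}$ times the square root of the variance bound. Its coverage is at least $1-\sqrt\eta$, and its length is at most
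$$2(1+C\eta^{1/4})B+C_\eta/\sqrt N.$$
3. Independently of the data, report this interval with probability $(1-\alpha)/(1-\sqrt\eta)$, and otherwise report a single point. The procedure is honest. Taking $\eta$ small and renaming it proves the upper bound. ∎

## References

[S] Manuscript on population average treatment effects in balanced randomized trials with selectively observed binary outcomes, a binary surrogate and a finite baseline alphabet. Its title and authors are not given in the copy used here.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

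Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Särndal, C.-E., Swensson, B. and Wretman, J. (1992). *Model Assisted Survey Sampling*. Springer.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

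Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* 30.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Ye, K. (2026). Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
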